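# Graph Sketches for Small Cuts, and the One-Pass Complexity of Maximum Flow

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard way to $(1\pm\epsilon)$-approximate the maximum $s$-$t$ flow value in one pass over an undirected graph stream is to build a cut sparsifier, which takes $\tilde O(n/\epsilon^2)$ space. We determine the space complexity of this problem up to polylogarithmic factors, for $\epsilon$ below an absolute constant. For simple unweighted graphs and $\epsilon\ge 1/n$, it is

$$\tilde\Theta\big(\min\{n/\epsilon^{2},\ n^{4/3}/\epsilon^{2/3}\}\big)$$

bits. For polynomially bounded integer capacities and $\epsilon\ge n^{-1/2}$, it is $\tilde\Theta(n/\epsilon^2)$ bits. The upper bounds allow edge deletions, while the lower bounds use only insertions.

The upper bound for simple graphs comes from a new linear sketch. With $\tilde O(nq)$ measurements it estimates all cuts at once, and its additive error on a cut of size $f$ is $\tilde O(\min\{(f/q)^{3/2},f/\sqrt q\})$. The second term is the guarantee of a sparsifier. The first is smaller whenever $f<q^2$, and we show that it is optimal. Our results concern space: the decoder for the new sketch may take exponential time.

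**Keywords:** data streams, graph sketching, maximum flow, sparsification, lower bounds

## 1. INTRODUCTION

A graph sketch is a short list of linear measurements of an adjacency matrix. Ahn, Guha, and McGregor [3] showed that $\tilde O(n/\epsilon^2)$ measurements determine every cut of an $n$-node graph up to a factor $1\pm\epsilon$. No summary that preserves all cuts can be much smaller [4, 6].

An application, however, seldom needs all cuts. Benczúr and Karger [5] introduced sparsifiers in order to approximate one number, the minimum $s$-$t$ cut or, equivalently, the maximum flow. For some other single numbers a sparsifier is wasteful. Both a cut chosen independently of the summary [4] and the global minimum cut [8] can be approximated in $\tilde O(n/\epsilon)$ space. It is natural to ask whether the same holds for maximum flow.

The answer has two parts. A single flow value can be as expensive as the whole sparsifier. This is so for graphs with capacities, and for simple graphs when $\epsilon\ge n^{-1/4}$. For simple graphs and smaller $\epsilon$, a different sketch is polynomially better. At $\epsilon=n^{-1/2}$, where the sparsifier bound permits storing the entire graph, the correct bound is $\tilde\Theta(n^{5/3})$.

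### 1.1 Applications of the Sketch

Our sketch is linear, so it supports deletions, and sketches of separate parts of a stream can be added together. The terminals need not be known in advance. One sketch yields an approximately minimum cut for every pair of nodes.

### 1.2 Related Work

To our knowledge, the previous one-pass bounds for $s$-$t$ flow were those of sparsifiers [3] and of connectivity certificates [2, 15]. For flow value at most $F$, they give $\tilde O(n\min\{\epsilon^{-2},F\})$ space. See [13] for recent work on sparsifiers under weight updates. Computing a minimum cut exactly takes $\Omega(n^2)$ bits in one pass [18]. Two passes suffice for exact $s$-$t$ cuts of simple graphs in $\tilde O(n^{5/3})$ space [16].

The closest results concern the global minimum cut. Ding et al. [8] gave an $\tilde O(n/\epsilon)$-space algorithm for insertion-only streams and a matching lower bound. Liu, Nguyen, Shah, and Woodruff [14] recently gave a nearly optimal algorithm for dynamic streams. The global problem has only polynomially many near-optimal solutions, whereas the $s$-$t$ problem may have exponentially many. The lower bounds of order $n/\epsilon^2$ in [4, 6] use a summary that is accurate on exponentially many cuts, and do not apply to an algorithm that reports one flow value. We know of no earlier lower bound for that task beyond order $n/\epsilon$.

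We use several known ideas. Alternately removing forests and halving the graph is a standard route to sparsifiers [1], and describing a cut by its intersection with a tree goes back to Karger [11]. Exact degrees are used to reduce sampling error in [4], and random node subsets are used for sketching in [9]. Our lower bound combines the degree fluctuations behind [4], a Hadamard encoding as in [7], and hidden hypermatchings [10, 17]. The last of these were applied to maximum cut in [12].

### 1.3 Our Results and Roadmap

Section 2 contains definitions. Below, $\epsilon_0>0$ is a small absolute constant.

1. *Small cuts:* For a simple graph and $q=\Omega(\log^3 n)$, a sketch of size $\tilde O(nq)$ estimates all cuts simultaneously. A cut of size $f$ has error $O(\log^{3/2}n)\cdot\min\{(f/q)^{3/2},f/\sqrt q\}$ (Theorem 3.1). The first term is optimal up to polylogarithmic factors for any data structure (Theorem 4.1(c)).

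2. *Flows in simple graphs:* Suppose that the flow value is at most $F\le n$ and that $1/F\le\epsilon\le\epsilon_0$. The one-pass complexity is
$$\tilde\Theta\big(n\cdot\min\{\epsilon^{-2},(F/\epsilon^2)^{1/3}\}\big)$$
(Theorems 3.2 and 4.2). The promise always holds for $F=n$. For additive error $1\le\Delta\le n^{3/4}/\log^4 n$, the complexity is $\tilde\Theta(n^2/\Delta^{2/3})$ (Corollary 4.1).

3. *Flows with capacities:* For $n^{-1/2}\le\epsilon\le\epsilon_0$, one flow value requires $\Omega(n\epsilon^{-2}/\log^8(1/\epsilon))$ bits (Theorem 4.3). For polynomially bounded capacities, the sparsifier of [3] is therefore optimal up to polylogarithmic factors even for this one query.

We leave open the exact logarithmic factors, and whether the new upper bound can be attained in polynomial time.

## 2. PRELIMINARIES

### 2.1 Model Definitions

**Definition 1 (Graph streams).** A *dynamic stream* is a sequence of polynomially many edge insertions and deletions on the node set $V=[n]$. An *insertion-only stream* has no deletions. In a graph with capacities, an edge is inserted or deleted together with its capacity.

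**Definition 2 (Sketches).** A *sketch* is a random linear function of the adjacency matrix, chosen independently of the graph.

Space is measured in bits. An $\epsilon$-approximation of $\lambda$ is a number within $\epsilon\lambda$ of it. Our algorithms succeed with high probability, meaning $1-O(1/n)$. Our lower bounds apply to all randomized algorithms that succeed with probability $2/3$.

### 2.2 Graph Definitions and Notation

Graphs are undirected and are identified with their edge sets. *Simple* graphs have unit capacities and no parallel edges. For an edge set $R$ and $X\subseteq V$, let $R(X)$ be the set of edges of $R$ with exactly one endpoint in $X$. We write $x\in\{0,1\}^V$ for the indicator of $X$, and $\lambda_{s,t}$ for the minimum $s$-$t$ cut value. Logarithms are base two, and $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $n$.

### 2.3 Algorithmic Preliminaries

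**Theorem 2.1 (Forests [2]).** *There is a sketch $q$-FORESTS, using $\tilde O(nq)$ space including its randomness, that returns $q$ edge-disjoint forests with probability $1-n^{-3}$. Each is a maximal spanning forest of the input graph with the earlier forests removed.*

Besides Hoeffding's inequality, we use two standard tail bounds.

**Lemma 2.1.** *Let $h$ be a positive integer.*

*(a) If $W$ is a sum of independent variables in $[0,B]$, then $\Pr[W>2\,\mathbb E W+3Bh]\le e^{-h}$.*

*(b) If $W$ is a sum of $N$ uniform signs that are $2h$-wise independent, then $\Pr[|W|>e\sqrt{2hN}]\le e^{-2h}$.*

Part (a) is a Chernoff bound. Part (b) is Markov's inequality applied to $\mathbb E W^{2h}\le(2hN)^h$.

## 3. SKETCHING SMALL CUTS

In this section $G$ is simple. Let $c$ be a sufficiently large constant and put $h_k=\lceil ck\log n\rceil$. We assume $C_0\log^3n\le q\le n/4$, where $C_0$ is a constant that is large in terms of $c$. For larger $q$ we can store the graph.

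The idea is as follows. After $q$ forests have been removed, a cut of size $kq$ is described by about $k$ edges. Sampling $N$ of its edges at rate $1/2$ therefore causes error about $\sqrt{kN}$, for all such cuts at once. A sparsifier has $N=kq$. We will count all but about $k^2$ of the edges *exactly*, without identifying them, and this lowers the error to about $k^{3/2}$. The sketch is in Fig. 1.

> **Algorithm CUT-SKETCH**
>
> 1. Let $L=\lceil4\log n\rceil$. Independently for each $\ell\in[L]$, choose $2h_n$-wise independent uniform bits $\beta_\ell(e)$, indexed by pairs of nodes. Let $S_0=G$ and $S_\ell=\{e\in S_{\ell-1}:\beta_\ell(e)=1\}$.
> 2. Place each node independently and uniformly in one of the *groups* $V_1,\dots,V_q$. Choose a uniform $0/1$ matrix $\Pi$ with $h_q$ rows and $n$ columns.
> 3. For $0\le\ell<L$, maintain:
>    - (a) an independent $q$-FORESTS sketch of $S_\ell$;
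>    - (b) the number $\deg_{S_\ell}(u,V_j)$ of neighbors of each node $u$ in each group $V_j$;
>    - (c) the product $\Pi A_{S_\ell}$, where $A_{S_\ell}$ is the adjacency matrix.
> 4. For $\ell=0,\dots,L-1$, let $G_\ell=S_\ell\setminus(T_0\cup\dots\cup T_{\ell-1})$. Recover the union $T_\ell$ of $q$ forests of $G_\ell$, and let $R_\ell=G_\ell\setminus T_\ell$. Compute tables (b) and (c) for $R_\ell$.

**Figure 1:** Steps 1–3 take one pass. Step 4 subtracts recovered edges from the stored sketches.

The graph $G_\ell$ is independent of the forest sketch at level $\ell$, so all recoveries succeed with high probability. The graph $R_\ell$ is independent of $\beta_{\ell+1}$, of the groups, and of $\Pi$. Each union bound below is taken after fixing the randomness that determines $R_\ell$.

Note that $G_{\ell+1}=\{e\in R_\ell:\beta_{\ell+1}(e)=1\}$, and use this to define $G_L$. With probability at least $1-n^{-2}$, the set $S_L$ is empty, and hence so is $G_L$.

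### 3.1 Warm-up: A Basic Estimate

The *scale* of $X$ at level $\ell$ is $\min\{\lfloor|G_\ell(X)|/q\rfloor,n\}$. Its *pattern* is the function $(u,w)\mapsto x_u-x_w$ on the edges of $R_\ell$.

**Lemma 3.1.** *If $X$ has scale zero, then $R_\ell(X)=\emptyset$. The sets of scale at most $k$ have at most $q(2n)^k$ distinct patterns.*

PROOF. If $X$ has scale at most $k$, then one of the $q$ forests has at most $k$ edges crossing the cut. This forest connects the endpoints of every edge $uw\in R_\ell$, and $x_u-x_w$ is the sum of the differences along the connecting path. So the pattern is determined by the forest and its crossing edges, oriented away from $X$. There are at most $q(2n)^k$ choices. For $k=0$, all differences vanish. □

For an edge set $K$ and $J\subseteq[q]$, let $K[J]$ consist of the edges of $K$ with both endpoints in $\bigcup_{j\in J}V_j$. For $k\ge1$, call $(K,J)$ *$k$-admissible* at level $\ell$ if

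- $K=R_\ell(X)$ for some $X$ of scale $k$, and
- either $J=[q]$ or $|J|\le4k$.

By Lemma 3.1, there are at most $n^{7k}$ such pairs.

**Lemma 3.2.** *With high probability, for all $\ell$ and $k$ and every $k$-admissible pair $(R_\ell(X),J)$,*

$$\Big|\,2|G_{\ell+1}(X)[J]|-|R_\ell(X)[J]|\,\Big|\le e\sqrt{2h_k\,|R_\ell(X)[J]|}.$$

PROOF. Fix the groups. The expression inside the absolute value is the sum of the signs $2\beta_{\ell+1}(\cdot)-1$ over the edges of $R_\ell(X)[J]$. Apply Lemma 2.1(b) with $h=h_k\le h_n$, and take a union bound. □

We use two estimates, both of the following form. Given $X$ and sets $[q]=J_{-1}\supseteq J_0\supseteq\dots\supseteq J_{L-1}$, put

$$a_\ell=|G_\ell(X)[J_{\ell-1}]|-|R_\ell(X)[J_\ell]|.$$

Write $f=|G(X)|$. Since $G_L$ is empty, rearranging gives

$$\sum_{\ell<L}2^\ell a_\ell-f=\sum_{\ell<L}2^\ell\Big(2|G_{\ell+1}(X)[J_\ell]|-|R_\ell(X)[J_\ell]|\Big).\tag{1}$$

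Taking every $J_\ell=[q]$ gives the *basic estimate* $f_{\rm basic}=\sum_\ell2^\ell|T_\ell(X)|$, which can be read from the forests.

**Lemma 3.3.** *With high probability, every $X$ satisfies $|G_\ell(X)|\le2^{1-\ell}f$ for all $\ell$, and*

$$|f_{\rm basic}-f|\le\min\big\{f/2,\ O(f\log^{3/2}n/\sqrt q)\big\}.$$

PROOF. Let $f_\ell=|G_\ell(X)|$ and $\eta=2e\sqrt{c\log n/q}$. For large $C_0$ we have $\eta L\le1/4$. The scale of $X$ is at most $f_\ell/q$, so Lemmas 3.1 and 3.2 give

$$\big|2f_{\ell+1}-|R_\ell(X)|\big|\le\eta f_\ell.$$

Thus $2f_{\ell+1}\le(1+\eta)f_\ell$, and $2^\ell f_\ell\le(1+\eta)^Lf\le2f$. By (1), the error is at most $2\eta Lf$. □

### 3.2 Counting Edges Without Recovering Them

For a set $X$, a level $\ell$, and a group $j$, define $y_{\ell,j}\in\mathbb Z^V$ by

$$y_{\ell,j}(u)=\sum_{w\in V_j:\ uw\in R_\ell}(x_u-x_w).$$

For fixed $u$, all nonzero terms have the same sign. Hence $|y_{\ell,j}(u)|$ is exactly the number of edges of $R_\ell(X)$ from $u$ to $V_j$. Call group $j$ *light* at level $\ell$ if $y_{\ell,j}$ has at most $q$ nonzero entries, and *heavy* otherwise.

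**Lemma 3.4.** *With high probability, for every $X$ with $|G(X)|\le4q^2$, the sketch determines which groups are light at each level. It also determines $y_{\ell,j}$ for each light group.*

PROOF. Let $\Pi_u$ denote column $u$ of $\Pi$. Then

$$\Pi y_{\ell,j}=\sum_{u\in V}x_u\deg_{R_\ell}(u,V_j)\,\Pi_u-\sum_{w\in V_j}x_w\,(\Pi A_{R_\ell})_w,$$

which we can compute from tables (b) and (c). We search for an integer vector $v$, with at most $q$ nonzero entries, all in $[-n,n]$, such that $\Pi v=\Pi y_{\ell,j}$.

It suffices to show that $\Pi v=\Pi y_{\ell,j}$ always implies $v=y_{\ell,j}$. Fix the groups. The sets $X$ in question have scale at most $4q$, and $y_{\ell,j}$ depends only on the pattern of $X$. By Lemma 3.1, there are $n^{O(q)}$ possible pairs $(v,y_{\ell,j})$, with an absolute constant in the exponent. A random $0/1$ row distinguishes two different vectors with probability at least $1/2$. A union bound finishes the proof when $c$ is large. □

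We can thus count the crossing edges between two groups whenever one of them is light. The next lemma will show that few edges remain.

**Lemma 3.5.** *With high probability, for all $\ell$, all $1\le k\le4q$, and every $X$ with $\lfloor|G_\ell(X)|/q\rfloor=k$, every set $J$ with $|J|\le4k$ satisfies $|R_\ell(X)[J]|\le71h_k^2$.*

PROOF. Fix $K=R_\ell(X)$ and $J$ before choosing the groups, and write $h=h_k\ge k$. The graph $K$ is simple and bipartite, and has at most $2kq$ edges. Fix a bipartition $(P,P')$ of it. Each node lies in $Y=\bigcup_{j\in J}V_j$ independently, with probability $\pi\le4k/q$. In particular, $\pi|K|\le8k^2$.

Let $Z\subseteq P'$ consist of the nodes of degree greater than $q$ in $K$, so that $|Z|\le2k$. We apply Lemma 2.1(a) three times.

First, the number of edges from $Y\cap P$ to $Z$ is a sum of independent terms, one for each node of $P$. By simplicity, each term is at most $2k$. The mean is at most $8k^2$. Except with probability $e^{-h}$, this number is at most $16k^2+6kh\le22h^2$.

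Second, for $w\in P'\setminus Z$, let $d_w$ be its number of neighbors in $Y\cap P$. Its mean is at most $\pi q\le4k$. Except with probability $ne^{-h}$, every $d_w$ is at most $8k+3h\le11h$.

Third, condition on a set $Y\cap P$ for which these bounds hold. The remaining edges of $K[J]$ number $\sum_{w\in Y\cap(P'\setminus Z)}d_w$. This is a sum of independent terms, each at most $11h$, with mean at most $\pi|K|\le8k^2$. Except with probability $e^{-h}$, it is at most $16k^2+33h^2\le49h^2$.

The total failure probability is at most $(n+2)e^{-h}$. Take a union bound over the admissible pairs, the scales, and the levels. □

### 3.3 A Better Estimate

> **Algorithm ESTIMATE$(X)$**
>
> 1. Compute $f_{\rm basic}$. If it exceeds $2q^2$, return it.
> 2. Let $J_{-1}=[q]$. For $0\le\ell<L$:
>    - (a) let $J_\ell$ consist of the groups in $J_{\ell-1}$ that are heavy at level $\ell$;
>    - (b) let $a_\ell$ be $|T_\ell(X)[J_{\ell-1}]|$ plus the number of edges of $R_\ell(X)[J_{\ell-1}]$ with an endpoint in a light group.
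> 3. Return $\sum_\ell2^\ell a_\ell$.

**Figure 2:** The estimate for one cut. It uses only the stored sketch.

**Theorem 3.1.** *For $q\ge C_0\log^3n$, there is a sketch of simple graphs, maintainable in $\tilde O(nq)$ space over a dynamic stream, with the following property. With high probability, simultaneously for all $X\subseteq V$, it yields an estimate of $f=|G(X)|$ with error at most*

$$O(\log^{3/2}n)\cdot\min\big\{(f/q)^{3/2},\ f/\sqrt q\big\}.$$

PROOF. Assume that the conclusions of Lemmas 3.2–3.5 hold, and run the algorithm in Fig. 2. If it stops in Step 1, then $f\ge q^2$. The minimum is then $f/\sqrt q$, and Lemma 3.3 applies.

Otherwise $f\le4q^2$, so Lemma 3.4 applies. If group $j$ is light, the number of edges of $R_\ell(X)$ between $V_i$ and $V_j$ is $\sum_{u\in V_i}|y_{\ell,j}(u)|$, halved when $i=j$. Thus Step 2 can be carried out. Its numbers $a_\ell$ are exactly those in (1).

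Consider level $\ell$, and let $k=\lfloor|G_\ell(X)|/q\rfloor\le4q\le n$. If $k=0$, this level contributes no error. Otherwise,

$$\sum_j\|y_{\ell,j}\|_1=2|R_\ell(X)|\le4kq,$$

so at most $4k$ groups are heavy. The pair $(R_\ell(X),J_\ell)$ is therefore $k$-admissible. By Lemmas 3.2 and 3.5, level $\ell$ contributes at most $2^\ell\cdot O(h_k^{3/2})$ to (1). Lemma 3.3 gives $k\le2^{1-\ell}f/q$. The total error is hence

$$\sum_\ell 2^\ell\cdot O\Big(\big(2^{-\ell}f\log n/q\big)^{3/2}\Big)=O\big((f\log n/q)^{3/2}\big).$$

Since $f\le4q^2$, we also have $(f/q)^{3/2}\le2f/\sqrt q$.

It remains to bound the space. Each of the $O(\log n)$ levels has $\tilde O(nq)$ counters. The groups and $\Pi$ are stored explicitly. Each function $\beta_\ell$ is $O(n\log n)$-wise independent and has a seed of $\tilde O(n)$ bits. The search in Lemma 3.4 can examine its candidates one at a time. □

### 3.4 Maximum Flow

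**Theorem 3.2.** *Let $0<\epsilon\le1$, $F\ge1$, and $Q=\min\{\epsilon^{-2},(F/\epsilon^2)^{1/3}\}$. There is a one-pass, $\tilde O(nQ)$-space algorithm for dynamic streams of simple graphs with the following guarantee. With high probability, for every pair with $\lambda_{s,t}\le F$, it returns an $\epsilon$-approximation of $\lambda_{s,t}$ and an $s$-$t$ cut of size at most $(1+\epsilon)\lambda_{s,t}$.*

PROOF. Use Theorem 3.1 with $q=\lceil AQ\log^3n\rceil$ for a large constant $A$. Every cut then has relative error at most $1/4$. Every cut of size at most $2F$ has relative error at most

$$O(\log^{3/2}n)\cdot\min\{\sqrt{F}/q^{3/2},\,1/\sqrt q\}\le\epsilon/3.$$

Enumerate the sets separating $s$ from $t$, and return one with the smallest estimate, together with that estimate. The estimate is at most $(1+\epsilon/3)\lambda_{s,t}$. The returned cut thus has size at most $\frac43(1+\epsilon/3)\lambda_{s,t}\le2F$, so its relative error is also at most $\epsilon/3$. Both claims follow. □

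## 4. LOWER BOUNDS

Throughout this section, $b\ge b_0$ is a power of two, where $b_0$ is a sufficiently large constant. Terms $o(1)$ tend to zero with $b$. Put

$$r=2\log b,\qquad g=\lfloor b/r\rfloor,\qquad m=\Big\lfloor\frac{b}{400\ln^2b}\Big\rfloor,\qquad\Gamma(b)=\frac{b^{3/2}}{128\log^3b}.$$

The plan is to store about $b^2$ bits in a $b\times b$ block of edges. By attaching the columns of the block to $s$ and $t$, we make each row prefer one side of the cut by a margin of $\sqrt b$. Further nodes then make the minimum cut depend on parities of these preferences.

### 4.1 A Communication Problem

Alice holds $S$ independent uniform strings $z^1,\dots,z^S\in\{\pm1\}^b$. Bob holds a uniform index $\iota\in[S]$, independent uniform tuples $e_1,\dots,e_g\in[b]^r$, and the signs

$$w_j=\theta\cdot\chi_j(z^\iota),\qquad\text{where }\chi_j(z)=\prod_{v\in e_j}z_v.$$

Products count repeated entries, and $\theta$ is a hidden uniform sign. Alice sends one message, and Bob must guess $\theta$. This is an indexed variant of the hidden hypermatching problem [17]. Since $r$ is logarithmic, the bound we need has a short proof.

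**Lemma 4.1.** *If Alice sends at most $Sb/200$ bits, then Bob succeeds with probability less than $0.6$.*

PROOF. We may fix the coins of the protocol. Given $\iota$ and the message, let $p$ be the density of $z^\iota$ with respect to the uniform distribution. The strings are independent, so the amounts of information that the message carries about them sum to at most $Sb/200$. Therefore $\mathbb E_z[p\log p]$ is at most $b/200$ on average.

Let $p'=p\cdot\mathbf 1[p\le2^{b/20}]$ and $a=\mathbb E_zp'$. Since $p\log p\ge-1$, we have

$$(1-a)\,b/20\le\mathbb E_z[p\log p]+1.$$

Thus $1-a$ is at most $1/10+20/b$ on average.

For fixed tuples, let $P'(w)=\mathbb E_z[p'(z)\mathbf 1[\chi(z)=w]]$ for $w\in\{\pm1\}^g$. By Cauchy–Schwarz,

$$\Big(\sum_w|P'(w)-a2^{-g}|\Big)^2\le2^g\sum_wP'(w)^2-a^2=\mathbb E_{z,z'}\,p'(z)p'(z')\Big[\prod_j\big(1+\chi_j(z)\chi_j(z')\big)-1\Big].$$

Averaging over the tuples turns the bracket into $(1+\rho^r)^g-1$, where $\rho=\langle z,z'\rangle/b$. Pairs with $|\rho|\le1/2$ contribute at most $e^{1/b}-1$. By Hoeffding's inequality, the other pairs contribute at most $2^g\cdot2^{b/10}\cdot2e^{-b/8}$. This is $o(1)$ because $g\le b/20$.

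The uniform distribution on $\{\pm1\}^g$ is invariant under negation. So the distributions of $w$ under the two values of $\theta$ have total variation distance at most $(1-a)+\sum_w|P'(w)-a2^{-g}|$. Its average is at most $1/10+o(1)$, and Bob succeeds with probability at most $0.55+o(1)$. □

### 4.2 Encoding Bits as Preferences

Fix pairwise orthogonal vectors $x^1,\dots,x^m\in\{\pm1\}^b$, for example rows of a Hadamard matrix.

**Lemma 4.2.** *There is a randomized map from $\zeta\in\{\pm1\}^m$ to $M\in\{\pm1\}^b$ such that, for uniform $\zeta$, with probability at least $1-4b^{-4}$,*

$$\zeta_i\langle M,x^i\rangle\ge\sqrt b\quad\text{for all }i\in[m].$$

PROOF. Let $u=\sum_i\zeta_ix^i/\sqrt{10m\ln b}$. By Hoeffding's inequality, $u\in[-1,1]^b$ except with probability $2b^{-4}$. In the exceptional case, choose $M$ arbitrarily. Otherwise choose independent signs $M_a$ with means $u_a$. Then

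$$\mathbb E\,\zeta_i\langle M,x^i\rangle=\frac{b}{\sqrt{10m\ln b}}\ge2\sqrt{10b\ln b}.$$

For each $i$, a deviation larger than $\sqrt{10b\ln b}$ has probability at most $2b^{-5}$. □

### 4.3 The Network

**Theorem 4.1.** *Let $b_0\le b\le D\le n/8$, where $b$ and $D$ are powers of two. Each of the following tasks requires $\Omega(nD/\log^2b)$ bits.*

*(a) Estimating $\lambda_{s,t}$ within $\Gamma(b)$ in one pass over an insertion-only stream, for graphs with integer capacities at most $D+1$ and $\lambda_{s,t}\le3bD$.*

*(b) The same task for simple graphs, provided that $bD\le n/24$.*

*(c) Storing a simple graph so that, with probability $2/3$, all cuts of size at most $3bD$ can be estimated within $\Gamma(b)$.*

PROOF. We turn an algorithm for (a) into a protocol for the problem of Section 4.1, and then treat (b) and (c). Unused nodes are left isolated.

**Alice's edges.** Alice's graph has $\lfloor n/(8D)\rfloor$ disjoint parts, on at most $n/2$ nodes in total. Each part has $D$ pairs of *row nodes* $v^+,v^-$ and $D$ pairs of *column nodes* $a^+,a^-$. It is described by a $D\times D$ sign matrix $M$. For each entry, Alice inserts the unit edges

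$$v^+a^{M_{va}}\quad\text{and}\quad v^-a^{-M_{va}}.$$

Every node thus has exactly one edge to each pair of the opposite kind in its part.

Divide each matrix into $b\times b$ *blocks*, and assign $m$ of Alice's strings to each block. This accommodates $S=\lfloor n/(8D)\rfloor(D/b)^2m$ strings, so

$$Sb=\Omega(nD/\log^2b).$$

Row $v$ of a block, denoted $M_v\in\{\pm1\}^b$, is the encoding from Lemma 4.2 of the $v$-th bits of its $m$ strings.

Alice runs the algorithm on her edges and sends its state. For each block and each $i\in[m]$, she also sends $\Phi_i=\sum_v|\langle M_v,x^i\rangle|$. These numbers take at most $3S\log b$ bits in total.

**Bob's edges.** Suppose that $z=z^\iota$ is the $i$-th string of its block. Index the rows and columns of this block by $[b]$. To *pin* a node to a terminal, Bob joins them by an edge of capacity $D+1$. Let $\kappa=\lfloor\sqrt b/r\rfloor$. Bob inserts the following edges.

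1. He pins the $b$ column nodes $a^{x^i_a}$ of the block to $s$.
2. He joins each of the $2b$ row nodes of the block to $s$ with capacity $D-b$. We call these nodes *free*.
3. He pins every other node of Alice's graph to $t$.
4. For each tuple $e_j=(v_1,\dots,v_r)$, he chooses uniform signs $u_1,\dots,u_r$ subject to $\prod_l u_l=w_j$. He creates a *hub* node and joins it to each $v_l^{u_l}$ with capacity $\kappa$. Capacities of repeated edges are added.

**The minimum cut.** A pinned node has only $D$ other edges, all of unit capacity. It therefore lies with its terminal in every minimum cut. Consider the cuts in which all pinned nodes are so placed.

The columns pinned to $s$ contribute $b(D-b)$ through their edges to rows outside the block. Each free node contributes $D-b$, either through its edge to $s$ or through its edges to columns outside the block.

For a free node $v^u$, put $\phi(v^u)=u\langle M_v,x^i\rangle$. Among its $b$ neighbors in the block, this is the number on the side of $s$ minus the number on the side of $t$. Let $\sigma(v^u)$ be $+1$ if the node is on the side of $s$, and $-1$ otherwise. Its edges within the block contribute $(b-\sigma\phi)/2$. The cut therefore has value

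$$3b(D-b)+b^2-\frac12\sum_{\text{free nodes}}\sigma\phi+(\text{capacity of cut hub edges}).\tag{2}$$

The values $\phi$ sum to zero. Putting all free nodes and hubs with $t$ thus shows that $\lambda_{s,t}\le3bD$ on every input.

Two events hold with probability $1-o(1)$. First, by Lemma 4.2, $z_v\langle M_v,x^i\rangle\ge\sqrt b$ for every row $v$ of Bob's block. Second, every index occurs fewer than $r$ times in the tuples. Indeed, there are at most $b$ tuple entries, so this fails with probability at most $b/r!\le1/b$.

On these events, the hub edges at a free node have total capacity less than $r\kappa\le\sqrt b\le|\phi|$. So every minimum cut has $\sigma(v^u)=\operatorname{sign}\phi(v^u)=uz_v$. Each hub then joins the majority of its neighbors.

Let $\sigma^j=(u_1z_{v_1},\dots,u_rz_{v_r})$ list the sides of the neighbors of hub $j$. Let $\psi(\sigma^j)$ be the smaller of its numbers of positive and negative entries. By (2),

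$$\lambda_{s,t}=3b(D-b)+b^2-\Phi_i+\kappa\sum_{j=1}^g\psi(\sigma^j).\tag{3}$$

Bob knows everything on the right except the last sum.

**Recovering the hidden sign.** Condition on the inputs of both players and on $\theta$. By Bob's choice of signs, the vectors $\sigma^j$ are independent, and each is uniform subject to its entries having product $\theta$. Hence $\mathbb E\psi(\sigma^j)=\mu+\theta\gamma$, where $\mu$ is the mean of $\psi$ on a uniform vector and

$$\gamma=2^{-r}\sum_{l=0}^r(-1)^l\binom rl\min\{l,r-l\}=(-1)^{r/2}\,2^{1-r}\binom{r-2}{r/2-1}.$$

For the second equality, write the $r$-th finite difference as the $(r-2)$-th difference of the second difference. The centered second difference of $\min\{l,r-l\}$ is $-2$ at $l=r/2$ and zero elsewhere.

A central binomial coefficient is at least the average of its row, so $|\gamma|\ge1/(2r)$. The two possible means of $\sum_j\psi(\sigma^j)$ are therefore at least $g/r$ apart. By Hoeffding's inequality, the sum is within $g/(8r)$ of its mean except with probability $2\exp(-g/(8r^4))=o(1)$.

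Finally, $\Gamma(b)\le\kappa g/(4r)$. Using (3), an estimate of $\lambda_{s,t}$ within $\Gamma(b)$ gives Bob the sum within $g/(4r)$. Since $g/(4r)+g/(8r)<g/(2r)$, he learns $\theta$ by choosing the nearer mean.

The protocol succeeds with probability $2/3-o(1)$. By Lemma 4.1, the state of the algorithm has at least $Sb/200-3S\log b=\Omega(Sb)$ bits. This proves (a).

**Simple graphs.** Replace each terminal by a clique on $3bD+2$ nodes containing it. Replace each hub by a clique on $r\kappa+1$ nodes. An edge of capacity $d$ to a terminal becomes $d$ unit edges to distinct nodes of its clique. The $r\kappa$ units of capacity at a hub become unit edges to distinct nodes of its clique.

Splitting a terminal clique costs more than $3bD$, so no minimum cut does so. Splitting a hub clique costs at least $r\kappa$, which is the total number of edges leaving it, so moving the whole clique to one side never increases the cut. Thus $\lambda_{s,t}$ is unchanged. The cliques have at most $12bD\le n/2$ nodes in total. This proves (b).

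**Data structures.** Alice's graph is simple, and she can send its data structure in place of the algorithm's state. In a cut that respects the pins, at most $3b$ of her nodes are on the side of $s$. So at most $3bD$ of her edges cross. Bob estimates all these cuts, adds his own edges exactly, and takes the minimum. This gives $\lambda_{s,t}$ within $\Gamma(b)$, and proves (c). □

With $D\approx q$ and $b\approx f/q$, part (c) matches the first term of Theorem 3.1 up to polylogarithmic factors.

### 4.4 Tight Bounds

**Theorem 4.2.** *Let $F\le n$ and $1/F\le\epsilon\le\epsilon_0$, and put $Q=\min\{\epsilon^{-2},(F/\epsilon^2)^{1/3}\}$. Every one-pass algorithm that $\epsilon$-approximates $\lambda_{s,t}$ on insertion-only streams of simple graphs with $\lambda_{s,t}\le F$ uses $\Omega(nQ/\log^8(1/\epsilon))$ bits.*

PROOF. Write $\ell=\log(1/\epsilon)$, and note that $1/\epsilon\le Q\le F$. For a large constant $A$, let $D$ be the largest power of two at most $Q/(A\ell^6)$. Let $b$ be the largest power of two at most $\min\{D,F/(24D)\}$. If $\epsilon_0$ is small enough, then $b\ge b_0$. Also $bD\le F/24\le n/24$ and $\log b\le2\ell$.

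The two bounds in the definition of $Q$ give

$$\epsilon^2D^2\ell^6\le D/A\qquad\text{and}\qquad\epsilon^2D^2\ell^6\le F/(A^3D).$$

Since $b\ge\min\{D,F/(48D)\}$, we obtain $\epsilon^2D^2\ell^6\le48b/A$. For large $A$, this implies $\epsilon\cdot3bD\le\Gamma(b)$. The algorithm therefore solves the task in Theorem 4.1(b). □

**Theorem 4.3.** *Let $n^{-1/2}\le\epsilon\le\epsilon_0$. Every one-pass algorithm that $\epsilon$-approximates $\lambda_{s,t}$ on insertion-only streams with integer capacities at most $n$ uses $\Omega(n\epsilon^{-2}/\log^8(1/\epsilon))$ bits.*

PROOF. With $A$ and $\ell$ as above, let $b=D$ be the largest power of two at most $\epsilon^{-2}/(A\ell^6)$. Then $b_0\le D\le n/8$ and $\epsilon^2D^2\ell^6\le b/A$. Again $\epsilon\cdot3bD\le\Gamma(b)$, and Theorem 4.1(a) applies. □

The matching upper bound is the weighted sparsifier of [3, Theorem 3.8], which takes one pass and $\tilde O(n/\epsilon^2)$ space for polynomially bounded capacities.

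**Corollary 4.1.** *For $1\le\Delta\le n^{3/4}/\log^4n$, estimating $\lambda_{s,t}$ in a simple graph within additive error $\Delta$ takes $\tilde\Theta(n^2/\Delta^{2/3})$ bits in one pass, with or without deletions.*

PROOF. For the upper bound, use Theorem 3.2 with $F=n$ and $\epsilon=\Delta/n$.

For the lower bound, let $b$ be the smallest power of two at least $32\Delta^{2/3}\log^2n$. Let $D$ be the largest power of two at most $n/(24b)$. For large $n$ we have $b_0\le b\le D$ and $\Gamma(b)\ge\Delta$. Apply Theorem 4.1(b). □
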